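\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\bs}[1]{{\boldsymbol #1}}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cL}{\mathcal L}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Qpr}{\bs Q_{\mathrm{pr}}}
\newcommand{\Qpost}{\bs Q_{\mathrm{post}}}

\title{Optimal amortized approximation of log-determinant ratios in hierarchical PDE-governed Bayesian inverse problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Marginalizing the hyperparameters of a linear Gaussian inverse problem requires a log-determinant ratio for many different priors. Reilly and Stadler showed that, when all these priors are dominated by a weakest one, a single rank-$r$ approximation serves all of them, with an error bound $\beta_r$ that contains the sum of the discarded eigenvalues. Under the same hypothesis, we determine the best accuracy attainable with $O(r)$ PDE solves. We add a correction computed from one hyperparameter-independent sketch. For any $N$ priors, the largest error is then, with probability $0.9$, at most of order $\min\{1,\sqrt{\log N}/r\}\,\beta_r$, provided this quantity is below an absolute constant. For Mat\'ern priors with unknown correlation length, variance and noise level, it is of order $\beta_r/r$ uniformly over the whole hyperparameter range. The precise bound interpolates between the $\ell^1$ and $\ell^2$ norms of the discarded eigenvalues. We prove that it is optimal up to absolute constants, for every spectrum and every $N\ge16$, among all adaptive randomized algorithms. For eigenvalues decaying like $i^{-s}$, the number of PDE solves for accuracy $\epsilon$ drops from order $\epsilon^{-1/(s-1)}$ to order $\epsilon^{-1/s}$.
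\end{abstract}

\section{Introduction}
A linear inverse problem with Gaussian prior and noise has a Gaussian posterior. If the prior contains unknown hyperparameters, this remains true conditionally, and inference reduces to exploring a low-dimensional marginal density. Each value of that density involves a large determinant. When the forward map is a PDE solution operator, one would like to solve a fixed set of PDEs once and reuse the solutions for all hyperparameters. This paper determines how accurate such a scheme can be.

\subsection{Problem statement}
We consider the discretized model
\[
\bs y=\bs A\bs m+\bs\varepsilon,\qquad
\bs m\sim\mathcal N(\bs\mu_{\mathrm{pr}},\Qpr^{-1}),\qquad
\bs\varepsilon\sim\mathcal N(\bs 0,\bs Q_{\bs\varepsilon}^{-1}),
\]
where $\bs A\in\R^{q\times n}$, and the prior and noise depend on hyperparameters $\bs\theta\in\Theta$. The parameter space carries the inner product of a mass matrix $\bs M$, and $\bs A^\sharp=\bs M^{-1}\bs A^\top$ is the adjoint. Put $\Qpost=\Qpr+\bs A^\sharp\bs Q_{\bs\varepsilon}\bs A$ and $\bs g=\Qpr\bs\mu_{\mathrm{pr}}+\bs A^\sharp\bs Q_{\bs\varepsilon}\bs y$. Up to a normalizing constant and terms that do not involve $\bs A$, the negative log marginal $-\log\pi(\bs\theta|\bs y)$ equals
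\begin{equation}\label{eq:L}
\cL(\bs\theta)-\tfrac12\langle\bs g,\Qpost^{-1}\bs g\rangle_{\bs M},
\qquad
\cL(\bs\theta):=\frac12\log\frac{|\Qpost|}{|\Qpr|}.
\end{equation}
The quadratic term requires one linear solve. Our subject is the log-determinant ratio $\cL$. We call one application of $\bs A$ or $\bs A^\sharp$ a \emph{PDE solve}, and ask how well $\cL$ can be approximated for many $\bs\theta$ with a given total number of PDE solves. An additive error of at most $\epsilon$ in $\cL$ changes the normalized marginal by a factor between $e^{-2\epsilon}$ and $e^{2\epsilon}$.

\subsection{Related literature}
For a fixed prior, low-rank approximation of the prior-preconditioned precision update is standard \cite{BGMS,Spantini}. The closest work to ours is that of Reilly and Stadler \cite{RS}, who precondition with a weakest prior (WP) so that one rank-$r$ approximation can be reused for all $\bs\theta$. Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of the update preconditioned in this way, normalized as in Section~\ref{sec:ass}. Their main result \cite[Theorem~4.1]{RS} bounds the error in $\cL$, for all $\bs\theta$, by
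\begin{equation}\label{eq:beta}
\beta_r:=\frac12\Big(r\lambda_{r+1}+\sum_{i>r}\lambda_i\Big).
\end{equation}
Sums over the discarded eigenvalues also govern the guarantees for randomized low-rank log-determinant estimators \cite{SAI,PK} and for the single-pass estimator FlexTrace \cite{Flex}.

For a single matrix, combining deflation with random probes replaces this sum by a Frobenius norm. The idea underlies Hutch++ \cite{Hutch} and has been applied to log-determinants in \cite{PK,CT,MTK}. Estimators that keep the probes fixed while a parameter varies are analyzed in \cite{Matti,Buser}. These methods apply a function of the matrix to the probes. When the prior depends nonlinearly on $\bs\theta$, this takes new PDE solves for every $\bs\theta$. Lower bounds for estimating traces from matrix-vector products are given in \cite{Hutch,WZZ}.

Several of our ingredients are classical. Our correction is the normalizing constant of a Bingham distribution \cite{Bingham}, also called a rank-one spherical integral \cite{GM}. Its unbiasedness is a special case of Wishart identities for hypergeometric functions of a matrix argument \cite[Chapter~7]{Muirhead}. Recovering spectral sums from few Gaussian samples is studied in \cite{KV}. Our lower tail estimate adapts Talagrand's argument for spin glasses at high temperature \cite[Section~2.2]{Talagrand}. The error scale below is a form of the $K$-functional between $\ell^1$ and $\ell^2$ \cite{Holmstedt}, and our lower bound combines the methods of Fano and Assouad \cite{Yu}.

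\subsection{Contributions and limitations}
For an integer $r\ge1$ and a real $\kappa\ge1$, define
\begin{equation}\label{eq:Phi}
\Phi(r,\kappa):=\min_{\ell\ge r}\bigg\{\sum_{r<i\le\ell}\lambda_i+\sqrt{\frac\kappa r}\Big(\sum_{i>\ell}\lambda_i^2\Big)^{1/2}\bigg\}.
\end{equation}
This quantity never exceeds $\min\{2,\sqrt\kappa/r\}\,\beta_r$. Under the hypothesis of \cite[Theorem~4.1]{RS}, we prove three results.
\begin{itemize}
\item With $O(r)$ PDE solves, all independent of $\bs\theta$, one can evaluate $\cL$ at any $N$ hyperparameters with maximal error $O(\Phi(r,\log N))$ (Theorem~\ref{thm:upper}).
\item If the priors are totally ordered up to scaling, as Mat\'ern priors are, the error is $O(\Phi(r,1))=O(\beta_r/r)$ simultaneously for all $\bs\theta\in\Theta$. The constant does not depend on the range of the hyperparameters or on the mesh (Theorem~\ref{thm:chain}).
\item For every spectrum there are $N$ priors for which any algorithm using a small multiple of $r$ PDE solves has worst-case error at least of order $\min\{1,\Phi(r,\log N)\}$. This holds even if the algorithm is adaptive and knows the priors in advance (Theorem~\ref{thm:lower}).
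\end{itemize}
The gain cannot come from a finer analysis of WP, whose worst-case error is exactly $\frac12\sum_{i>r}\log(1+\lambda_i)$; see Section~\ref{sec:trunc}.

Unlike \eqref{eq:beta}, our guarantees are probabilistic, and they apply once $\Phi$ is below an absolute constant. We have not optimized constants, and we report no numerical experiments. The saving in PDE solves is polynomial for algebraically decaying spectra. For geometric decay, WP already uses the optimal order of solves. As in \cite[Theorem~4.1]{RS}, the theorems concern $\cL$ only; the quadratic term in \eqref{eq:L} is discussed in Section~\ref{sec:cost}.

\section{Preliminaries}
We first state the hypothesis and reduce the problem to a normal form. We then list the published results used in the proofs. Throughout, $\|\cdot\|$ is the spectral or Euclidean norm, $\|\cdot\|_F$ is the Frobenius norm, and a \emph{Gaussian matrix} has independent standard normal entries.

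\subsection{Assumptions and notation}\label{sec:ass}
The following is the setting of \cite[Theorem~4.1]{RS}.

\begin{assumption}\label{ass}
We have $\bs Q_{\bs\varepsilon}=\sigma^{-2}\bs P$ and $\Qpr=\delta^2\bs M^{-1}\bs R^\top\bs R$, where $\sigma,\delta,\bs R$ may depend on $\bs\theta$, while $\bs P$ and $\bs A$ do not. There are an invertible $\hat{\bs R}$ and numbers $\sigma_{\min},\delta_{\min}>0$ such that, for all $\bs\theta\in\Theta$,
\[
\hat{\bs R}{}^\top\hat{\bs R}\preceq\bs R^\top\bs R,\qquad\sigma\ge\sigma_{\min},\qquad\delta\ge\delta_{\min}.
\]
\end{assumption}

Define
\[
\bs F:=\frac{\bs P^{1/2}\bs A\hat{\bs R}{}^{-1}}{\sigma_{\min}\delta_{\min}},\qquad
\bs S(\bs\theta):=\Big(\frac{\sigma_{\min}\delta_{\min}}{\sigma\delta}\Big)^2\hat{\bs R}(\bs R^\top\bs R)^{-1}\hat{\bs R}{}^\top,\qquad
\bs K:=\bs F\bs F^\top .
\]
Then
\begin{equation}\label{eq:normal}
\cL(\bs\theta)=\tfrac12\log\det(\bs I+\bs F\bs S(\bs\theta)\bs F^\top),\qquad \bs 0\prec\bs S(\bs\theta)\preceq\bs I,
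\end{equation}
and every $\bs S$ with $\bs 0\prec\bs S\preceq\bs I$ comes from a prior allowed by Assumption~\ref{ass}. Applying $\bs F$ or $\bs F^\top$ is equivalent to one PDE solve. We write $\lambda_1\ge\lambda_2\ge\cdots$ for the eigenvalues of $\bs K$, padded with zeros. In the notation of \cite{RS}, $\lambda_i=\hat\lambda_i/(\sigma_{\min}^2\delta_{\min}^2)$.

Let $\tau_r:=(\sum_{i>r}\lambda_i^2)^{1/2}$. The arithmetic-geometric mean inequality gives $r\tau_r^2\le r\lambda_{r+1}\sum_{i>r}\lambda_i\le\beta_r^2$. Taking $\ell$ large or $\ell=r$ in \eqref{eq:Phi}, we obtain
\begin{equation}\label{eq:compare}
\Phi(r,\kappa)\le\min\Big\{\sum_{i>r}\lambda_i,\ \sqrt{\kappa/r}\,\tau_r\Big\}\le\min\Big\{2,\frac{\sqrt\kappa}{r}\Big\}\,\beta_r .
\end{equation}
If $\kappa\le r$, then $\Phi(r,\kappa)=\sqrt{\kappa/r}\,\tau_r$, because $\tau_r\le\sum_{r<i\le\ell}\lambda_i+\tau_\ell$ for all $\ell\ge r$.

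\subsection{Probabilistic tools}
Let $\bs G\in\R^{q\times\nu}$ be a Gaussian matrix.
\begin{enumerate}
\item[(T1)] \cite[Theorem~10.6]{HMT}. Let $k,p\ge2$ and $\nu=k+p\le q$, and let $\bs U$ be an orthonormal basis of the range of $\bs K\bs G$. Then
\[
\E\|(\bs I-\bs U\bs U^\top)\bs K\|\le\Big(1+\sqrt{\tfrac{k}{p-1}}\Big)\lambda_{k+1}+\tfrac{e\sqrt{k+p}}{p}\,\tau_k .
\]
\item[(T2)] \cite[Lemma~1]{LM}. For $\bs Y\succeq\bs 0$ and $x>0$, with probability at least $1-2e^{-x}$,
\[
|\nu^{-1}\tr(\bs G^\top\bs Y\bs G)-\tr\bs Y|\le2\|\bs Y\|_F\sqrt{x/\nu}+2\|\bs Y\|x/\nu .
\]
\item[(T3)] Gaussian isoperimetry \cite{Ledoux}. If $\mathbb P(\bs G\in\mathcal A)\ge\frac12$, then the Frobenius distance from $\bs G$ to $\mathcal A$ exceeds $\sqrt{2x}$ with probability at most $e^{-x}$.
\item[(T4)] Hypercontractivity \cite{Nelson}. Let $\mathcal O_sf(\bs G)=\E_{\bs G'}f(s\bs G+\sqrt{1-s^2}\,\bs G')$, where $\bs G'$ is an independent copy of $\bs G$. If $p\ge2$ and $s^2=1/(p-1)$, then $\|\mathcal O_sf\|_{L^p}\le\|f\|_{L^2}$.
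\item[(T5)] \cite[Theorem~2.2]{Pisier}. For a smooth integrable function $f$ of a standard Gaussian vector, $\E e^{f-\E f}\le\E e^{\pi^2\|\nabla f\|^2/8}$.
\item[(T6)] \cite[Theorem~II.13]{DS}. A $k\times k$ Gaussian matrix has norm above $3\sqrt k$ with probability at most $e^{-k/2}$.
\item[(T7)] Szarek's entropy bound for Grassmannians, see \cite{Pajor}. There is an absolute $c_0\in(0,1)$ such that, for every even $k$, there are at least $e^{k^2}$ orthogonal projectors of rank $k/2$ on $\R^k$ with pairwise squared Frobenius distances at least $2c_0k$.
\item[(T8)] Fano's inequality \cite{Yu}. Let a label be uniform on $N$ values. Suppose that, given each label, the law of an observation has Kullback--Leibler divergence at most $I$ from one fixed law. Then any estimate of the label is wrong with probability at least $1-(I+\log2)/\log N$.
\end{enumerate}

\section{Approximation of the log-determinant ratio}
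The error of a low-rank approximation is itself a log-determinant. We identify it and then show how to estimate it from a sketch.

\subsection{Approximation error}\label{sec:trunc}
Let $\bs U$ have orthonormal columns in $\R^q$. Put
\[
\bs E:=(\bs I-\bs U\bs U^\top)\bs F,\qquad\bs K_\perp:=\bs E\bs E^\top,\qquad
\cL_{\bs U}(\bs\theta):=\tfrac12\log\det(\bs I+\bs U^\top\bs F\bs S\bs F^\top\bs U).
\]
Since $\bs F^\top\bs F=\bs F^\top\bs U\bs U^\top\bs F+\bs E^\top\bs E$, the matrix determinant lemma gives
\begin{equation}\label{eq:T}
\cL-\cL_{\bs U}=\tfrac12\log\det(\bs I+\bs T),\qquad
\bs T(\bs\theta):=\bs E(\bs S^{-1}+\bs F^\top\bs U\bs U^\top\bs F)^{-1}\bs E^\top .
\end{equation}
Moreover,
\begin{equation}\label{eq:dom}
\bs 0\preceq\bs T(\bs\theta)\preceq\bs E\bs S(\bs\theta)\bs E^\top\preceq\bs K_\perp .
\end{equation}
If $\bs U$ holds the leading $r$ eigenvectors of $\bs K$, then $\cL_{\bs U}$ is the WP approximation and \eqref{eq:T} is the error $e_1(r,\bs\theta)$ of \cite{RS}. By \eqref{eq:dom},
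\begin{equation}\label{eq:WP}
0\le e_1(r,\bs\theta)\le\frac12\sum_{i>r}\log(1+\lambda_i),
\end{equation}
with equality on the right when $\bs S=\bs I$. This elementary observation removes the term $r\lambda_{r+1}$ from \eqref{eq:beta}. It also shows that further progress requires a different approximation.

\subsection{Estimating the error from a sketch}
Let $\bs u$ be uniform on the unit sphere of $\R^\nu$. For a symmetric $\bs W\in\R^{\nu\times\nu}$, define
\[
Z(\bs W):=\E_{\bs u}\exp(-\tfrac12\bs u^\top\bs W\bs u).
\]
We estimate $\frac12\log\det(\bs I+\bs T)$ by $-\log Z(\bs G^\top\bs T\bs G)$, where $\bs G\in\R^{q\times\nu}$ is Gaussian. The error of this estimate is $\log X_{\bs T}$, where
\[
X_{\bs T}(\bs G):=\E_{\bs u}\varphi_{\bs T}(\bs G\bs u),\qquad
\varphi_{\bs T}(\bs x):=\det(\bs I+\bs T)^{1/2}e^{-\bs x^\top\bs T\bs x/2}.
\]
For fixed $\bs u$, the vector $\bs G\bs u$ is standard normal. Hence $\E X_{\bs T}=1$.

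We write $\bs D=\bs T(\bs I+\bs T)^{-1}$, and denote the eigenvalues of $\bs T$ and $\bs D$ by $t_i$ and $d_i$. Let $\rho$ be the inner product of two independent copies of $\bs u$, and let $\xi\sim\mathcal N(0,1)$. We will repeatedly use
\begin{equation}\label{eq:rho}
\E\rho^{2j}=\frac{(2j-1)!!}{\nu(\nu+2)\cdots(\nu+2j-2)}\le\E(\xi^2/\nu)^j .
\end{equation}

\begin{lemma}\label{lem:tail}
Let $\bs T\succeq\bs 0$ satisfy $\|\bs T\|\le v$ and $\|\bs T\|_F\le v\sqrt\nu$. If $1\le x\le\nu$ and $v\sqrt x\le1/10$, then
\[
\mathbb P\big(|\log X_{\bs T}|>30v\sqrt x\big)\le2e^{-x}.
\]
\end{lemma}

\begin{proof}
We may assume $v>0$, and we drop the subscript $\bs T$.

\emph{Upper tail.} Let $\bs u_1,\dots,\bs u_p$ be unit vectors with Gram matrix $\bs I+\bs B$. In an eigenbasis of $\bs T$, the rows of $\bs G[\bs u_1,\dots,\bs u_p]$ are independent with covariance $\bs I+\bs B$. Therefore
\[
\E\prod_{a=1}^p\varphi(\bs G\bs u_a)=\prod_i\frac{(1+t_i)^{p/2}}{\det(\bs I+t_i(\bs I+\bs B))^{1/2}}=\prod_i\det(\bs I+d_i\bs B)^{-1/2}.
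\]
We have $\tr\bs B=0$, $\bs B\succeq-\bs I$ and $d_i\le\frac12$. Since $-\log(1+z)\le-z+z^2$ for $z\ge-\frac12$, it follows that
\begin{equation}\label{eq:replica}
\E\prod_{a=1}^p\varphi(\bs G\bs u_a)\le\exp\Big(\nu v^2\sum_{a<b}(\bs u_a^\top\bs u_b)^2\Big).
\end{equation}
Now average over independent uniform $\bs u_p,\bs u_{p-1},\dots$, in this order. If $(p-1)v^2\le\frac14$, then by H\"older's inequality and \eqref{eq:rho}, the average over $\bs u_b$ contributes a factor of at most
\[
\E e^{(b-1)\nu v^2\rho^2}\le(1-2(b-1)v^2)^{-1/2}\le1+2(b-1)v^2 .
\]
Consequently,
\begin{equation}\label{eq:moments}
\E(X-1)^2\le2v^2,\qquad\E X^p\le e^{p(p-1)v^2}.
\end{equation}
Take $p=\lceil\sqrt x/v\rceil$, so that $(p-1)v^2\le v\sqrt x\le\frac1{10}$. Markov's inequality gives $\mathbb P(\log X>2v\sqrt x)\le e^{-pv\sqrt x}\le e^{-x}$.

\emph{Lower tail.} Let $\bs C(\bs G):=X^{-1}\E_{\bs u}[\varphi(\bs G\bs u)\bs u\bs u^\top]$. For fixed unit vectors with inner product $\rho$, put $\bs x=\bs G\bs u_1$, $\bs x'=\bs G\bs u_2$ and $k(\rho)=\E\varphi(\bs x)\varphi(\bs x')$. By \eqref{eq:replica}, $k(\rho)\le e^{\nu v^2\rho^2}$. Under the Gaussian law obtained by reweighting with $\varphi(\bs x)\varphi(\bs x')/k(\rho)$, the covariance of $x_i$ and $x_i'$ is $\rho/((1+t_i)^2-\rho^2t_i^2)$. Expanding the squared norms and using \eqref{eq:rho}, we find
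\begin{align*}
\E[X^2\|\bs C\|_F^2]&=\E[\rho^2k(\rho)]\le\nu^{-1}(1-2v^2)^{-3/2}\le2/\nu,\\
\E[X^2\|\bs T\bs G\bs C\|_F^2]&=\E\Big[\rho^2k(\rho)\sum_i\frac{d_i^2}{1-\rho^2d_i^2}\Big]\le\frac43\nu v^2\cdot\frac2\nu\le3v^2 .
\end{align*}
With probability at least $\frac12$, none of $(X-1)^2$, $X^2\|\bs C\|_F^2$ and $X^2\|\bs T\bs G\bs C\|_F^2$ exceeds six times the bound on its mean. On that event $X\ge\frac12$. Hence the closed set
\[
\mathcal A:=\{\log X\ge-9v,\ \ \|\bs C\|_F\le7/\sqrt\nu,\ \ \|\bs T\bs G\bs C\|_F\le9v\}
\]
has probability at least $\frac12$. By (T3), with probability at least $1-e^{-x}$ we can write $\bs G=\bs G_0+\bs H$ with $\bs G_0\in\mathcal A$ and $\|\bs H\|_F^2\le2x$. Apply Jensen's inequality to the probability measure on the sphere with density $\varphi(\bs G_0\bs u)/X(\bs G_0)$. With $\bs C_0=\bs C(\bs G_0)$, this gives
\begin{align*}
\log X(\bs G)&\ge\log X(\bs G_0)-\tr(\bs H^\top\bs T\bs G_0\bs C_0)-\tfrac12\tr(\bs T\bs H\bs C_0\bs H^\top)\\
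&\ge-9v-9v\sqrt{2x}-7vx/\sqrt\nu\ \ge\ -30v\sqrt x,
\end{align*}
where the last step uses $1\le x\le\nu$.
\end{proof}

To treat infinitely many priors, we also need to know how the error varies with $\bs T$.

\begin{lemma}\label{lem:incr}
Let $\bs T,\bs T'\succeq\bs 0$ have spectral norm at most $1/10$ and Frobenius norm at most $\sqrt\nu/10$. Then
\[
\|X_{\bs T}-X_{\bs T'}\|_{L^6}\le15\,\|\bs T-\bs T'\|_F/\sqrt\nu .
\]
\end{lemma}

\begin{proof}
Write $X[\bs D]$ and $\varphi[\bs D]$ for $X_{\bs T}$ and $\varphi_{\bs T}$ as functions of $\bs D$, where $\bs 0\preceq\bs D\prec\bs I$. Let $\bs x,\bs x'$ be standard normal vectors with cross-covariance $\rho\bs I$. Apply the identity $\E e^{-\|\bs z\|^2/2}=\det(\bs I+\operatorname{Cov}\bs z)^{-1/2}$ to $\bs z=(\bs T^{1/2}\bs x,\bs T'^{1/2}\bs x')$ and take a Schur complement. This gives, for arbitrary $\bs T,\bs T'\succeq\bs 0$,
\[
\E\,\varphi[\bs D](\bs x)\,\varphi[\bs D'](\bs x')=\det(\bs I-\rho^2\bs D\bs D')^{-1/2}.
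\]
Let $\bs D_0,\bs D_1\succeq\bs 0$ have spectral norm at most $\frac12$ and Frobenius norm at most $f:=\sqrt\nu/2$. For $a,b\in[0,1]$, set $\bs\Delta=\bs D_1-\bs D_0$, $\bs D_a=\bs D_0+a\bs\Delta$ and
\[
\psi(a,b):=-\tfrac12\log\det(\bs I-\rho^2\bs D_a\bs D_b)=\sum_{j\ge1}\frac{\rho^{2j}}{2j}\tr\big((\bs D_a\bs D_b)^j\big).
\]
In each trace and its derivatives, bound two factors in the Frobenius norm and the others in the spectral norm. Summing the series yields
\[
\psi\le\tfrac23\rho^2f^2,\qquad|\partial_a\psi|,|\partial_b\psi|\le\tfrac23\rho^2f\|\bs\Delta\|_F,\qquad|\partial_a\partial_b\psi|\le\tfrac89\rho^2\|\bs\Delta\|_F^2 .
\]
By \eqref{eq:rho},
\[
\|X[\bs D_1]-X[\bs D_0]\|_{L^2}^2=\int_0^1\!\!\int_0^1\E\,\partial_a\partial_be^{\psi}\,da\,db
\le\frac{\|\bs\Delta\|_F^2}{\nu}\,\E\Big[\Big(\xi^2+\frac{\xi^4}8\Big)e^{\xi^2/4}\Big]\le\frac{9\|\bs\Delta\|_F^2}{\nu}.
\]
A one-dimensional Gaussian integral in each eigendirection shows that $\mathcal O_s\varphi[\bs D]=\varphi[s^2\bs D]$, and hence $\mathcal O_sX[\bs D]=X[s^2\bs D]$. Using (T4) with $p=6$ and then the last display, we get
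\[
\|X[\bs D]-X[\bs D']\|_{L^6}\le\|X[5\bs D]-X[5\bs D']\|_{L^2}\le15\|\bs D-\bs D'\|_F/\sqrt\nu .
\]
Finally, $\bs D-\bs D'=(\bs I+\bs T')^{-1}(\bs T-\bs T')(\bs I+\bs T)^{-1}$, so $\|\bs D-\bs D'\|_F\le\|\bs T-\bs T'\|_F$.
\end{proof}

\section{Amortized approximation with a sketched correction}
The matrix $\bs G^\top\bs T(\bs\theta)\bs G$ involves the forward map only through $\bs F^\top\bs U$ and $\bs E^\top\bs G$. Neither depends on $\bs\theta$, so the correction can be amortized together with the low-rank approximation. We treat arbitrary finite families of priors in Section~\ref{sec:SWP}, ordered families in Section~\ref{sec:chain}, and costs in Section~\ref{sec:cost}.

\subsection{Sketch-corrected weakest prior approximation (SWP)}\label{sec:SWP}
Fix $r\ge1$ and put $\nu=3r$. In the offline phase, draw independent Gaussian matrices $\bs\Omega\in\R^{q\times(4r+1)}$ and $\bs G\in\R^{q\times\nu}$. Let $\bs U$ be an orthonormal basis of the range of $\bs K\bs\Omega$, and store
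\[
\bs Y_1:=\bs F^\top\bs U,\qquad\bs Y_2:=\bs F^\top(\bs I-\bs U\bs U^\top)\bs G .
\]
This takes at most $3(4r+1)+3r\le18r$ PDE solves. If $4r+1>q$, we take $\bs U=\bs I$ and the method is exact.

In the online phase, form $\bs H_{ab}=\bs Y_a^\top\bs S(\bs\theta)\bs Y_b$ for $a,b\in\{1,2\}$. By the Woodbury identity,
\[
\cL_{\bs U}=\tfrac12\log\det(\bs I+\bs H_{11}),\qquad
\bs W:=\bs G^\top\bs T\bs G=\bs H_{22}-\bs H_{21}(\bs I+\bs H_{11})^{-1}\bs H_{12}.
\]
The SWP approximation and its linearization are
\begin{equation}\label{eq:SWP}
\tilde\cL:=\cL_{\bs U}-\log Z(\bs W),\qquad\tilde\cL_{\mathrm{lin}}:=\cL_{\bs U}+\frac{\tr\bs W}{2\nu}.
\end{equation}
Neither requires a PDE solve. We first control the random subspace.

\begin{lemma}\label{lem:range}
Let $\kappa\ge1$, $\Phi=\Phi(r,\kappa)$ and $\omega=\Phi/\min\{r,\sqrt\kappa\}$. Then $\lambda_{2r+1}\le\omega$, and with probability at least $0.95$,
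\begin{equation}\label{eq:good}
\|\bs K_\perp\|\le100\,\omega .
\end{equation}
If $\kappa\le r$ and \eqref{eq:good} holds, then $\|\bs T(\bs\theta)\|\le v$ and $\|\bs T(\bs\theta)\|_F\le\|\bs K_\perp\|_F\le v\sqrt\nu$ for all $\bs\theta$, where $v=101\,\Phi/\sqrt\kappa$.
\end{lemma}

\begin{proof}
Let $\ell$ attain the minimum in \eqref{eq:Phi}, and define sequences $a_i=\lambda_i1_{\{r<i\le\ell\}}$ and $b_i=\lambda_i1_{\{i>\ell\}}$. Then
\begin{equation}\label{eq:ab}
\|a\|_1+\sqrt{\kappa/r}\,\|b\|_2=\Phi,\qquad\text{so}\qquad\|a\|_1/r+\|b\|_2/\sqrt r\le\omega .
\end{equation}
Averaging $\lambda_{r+1},\dots,\lambda_{2r}$ gives $\lambda_{2r+1}\le\omega$. For $i>2r$ we have $a_i\le\|a\|_1/r$, and therefore $\tau_{2r}\le\|a\|_1/\sqrt r+\|b\|_2\le\sqrt r\,\omega$. Now (T1), with $k=2r$ and $p=2r+1$, yields
\[
\E\|\bs K_\perp\|\le2\lambda_{2r+1}+e\,\tau_{2r}/\sqrt r\le5\omega,
\]
and \eqref{eq:good} follows from Markov's inequality.

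The matrix $\bs K_\perp$ is a compression of $\bs K$, so its ordered eigenvalues satisfy $\bar\lambda_i\le\lambda_i$. Thus $\|\bs K_\perp\|_F\le\sqrt r\,\|\bs K_\perp\|+\tau_r$. If $\kappa\le r$, then $\omega=\Phi/\sqrt\kappa=\tau_r/\sqrt r$, and the last claim follows from \eqref{eq:dom}.
\end{proof}

\begin{theorem}\label{thm:upper}
There are absolute constants $c,C>0$ with the following property. Let Assumption~\ref{ass} hold, let $r\ge1$ and $N\ge16$, and suppose $\Phi(r,\log N)\le c$. Use $\hat\cL=\tilde\cL$ if $\log N\le r$, and $\hat\cL=\tilde\cL_{\mathrm{lin}}$ otherwise. Then, for any fixed $\bs\theta_1,\dots,\bs\theta_N\in\Theta$, with probability at least $0.9$,
\[
\max_{j\le N}|\cL(\bs\theta_j)-\hat\cL(\bs\theta_j)|\le C\,\Phi(r,\log N)\le C\min\Big\{2,\frac{\sqrt{\log N}}r\Big\}\,\beta_r .
\]
The method uses at most $18r$ PDE solves, none of which depends on the $\bs\theta_j$.
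\end{theorem}

\begin{proof}
The second inequality is \eqref{eq:compare}. Put $\kappa=\log N$ and $x=3\kappa$, and condition on a basis $\bs U$ satisfying \eqref{eq:good}.

\emph{The case $\kappa\le r$.} By \eqref{eq:T}, $\cL-\tilde\cL=\log X_{\bs T}$. We have $1\le x\le\nu$, and the number $v$ of Lemma~\ref{lem:range} satisfies $v\sqrt x=101\sqrt3\,\Phi\le1/10$ if $c$ is small. By Lemma~\ref{lem:tail} and a union bound, all $N$ errors are at most $30\cdot101\sqrt3\,\Phi$, except with probability $2N^{-2}<0.05$.

\emph{The case $\kappa>r$.} Let $h=\lceil\kappa/r\rceil$, so that $x/\nu\le h\le2\kappa/r$. Define
\[
\alpha_1:=\sum_{i\le h}\bar\lambda_i,\qquad\alpha_2:=\Big(h\sum_{i>h}\bar\lambda_i^2\Big)^{1/2}.
\]
With $a,b$ as in \eqref{eq:ab}, we have $\bar\lambda_i\le a_i+b_i+\bar\lambda_11_{\{i\le r\}}$. Add the last sequence to $a$ if $r\le\sqrt{2\kappa}$, and to $b$ otherwise. This gives nonnegative sequences $a',b'$ with $\bar\lambda\le a'+b'$ and
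\[
\|a'\|_1+\sqrt h\,\|b'\|_2\le\sqrt2\,\Phi+\min\{r,\sqrt{2\kappa}\}\,\bar\lambda_1\le143\,\Phi .
\]
The Cauchy--Schwarz inequality gives $\alpha_1\le143\Phi$. Deleting the $h$ largest entries of $a'$ leaves a sequence of $\ell^2$ norm at most $\|a'\|_1/\sqrt h$. Deleting the same positions from $\bar\lambda$ leaves norm at least $\alpha_2/\sqrt h$. Hence $\alpha_2\le143\Phi$ as well.

Since $0\le t-\log(1+t)\le t^2/2$ for $t\ge0$, and $\|\bs T\|_F^2\le\|\bs K_\perp\|_F^2\le\alpha_1^2+\alpha_2^2$,
\begin{equation}\label{eq:linerr}
|\cL-\tilde\cL_{\mathrm{lin}}|\le\tfrac14(\alpha_1^2+\alpha_2^2)+\tfrac12\big|\tr\bs T-\nu^{-1}\tr(\bs G^\top\bs T\bs G)\big| .
\end{equation}
Work in an eigenbasis of $\bs K_\perp$, and split the coordinates into the first $h$ and the rest. Write $\bs K_\perp=\operatorname{diag}(\bs K_1,\bs K_2)$, and let $\bs T_{ab}$ and $\bs G_a$ be the corresponding blocks. By \eqref{eq:dom}, $\bs T_{ab}=\bs K_a^{1/2}\bs B_{ab}\bs K_b^{1/2}$ with $\|\bs B_{ab}\|\le1$. Also $\|\bs K_2\|\le\alpha_1/h$. The trace difference in \eqref{eq:linerr} has three parts.

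First, $\Xi:=\nu^{-1}\|\bs K_1^{1/2}\bs G_1\|_F^2$ has mean $\alpha_1$, so $\Xi\le100\alpha_1$ with probability at least $0.99$. On this event, both $\tr\bs T_{11}$ and $\nu^{-1}\tr(\bs G_1^\top\bs T_{11}\bs G_1)$ lie in $[0,100\alpha_1]$ for every $\bs\theta$.

Second, given such a $\bs G_1$, the cross term $2\nu^{-1}\tr(\bs G_2^\top\bs T_{21}\bs G_1)$ is a centered normal variable. Its variance is at most $4\|\bs K_2\|\Xi/\nu\le400\alpha_1^2/x$. Its modulus therefore exceeds $29\alpha_1$ with probability at most $2e^{-x}$.

Third, by (T2), the block $\bs T_{22}$ contributes at most $2\alpha_2+2\alpha_1$, except with probability $2e^{-x}$.

A union bound over the $N$ hyperparameters in the last two parts shows that \eqref{eq:linerr} is at most $C\Phi$ for all of them. Including the choice of $\bs U$, the failure probability is at most $0.05+0.01+4N^{-2}<0.1$.
\end{proof}

The theorem accounts for the randomized computation of the subspace, whereas \eqref{eq:beta} presumes exact eigenvectors. With exact eigenvectors, the factor $r$ already appears with a small constant. Take the rank-$r$ WP approximation, use $\nu=r$ probes, and suppose $\beta_r\le r/2$. Then $\|\bs T\|\le1$ and $\|\bs T\|_F/\sqrt\nu\le\beta_r/r\le\frac12$, which is all that the proof of the first inequality in \eqref{eq:moments} uses. Thus, for every $\bs\theta$, $e^{-\tilde\cL}$ is an unbiased estimate of the determinant factor $e^{-\cL}$, with relative standard deviation at most $\sqrt2\,\beta_r/r$.

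\subsection{Ordered families and Mat\'ern priors}\label{sec:chain}
For the Mat\'ern precision $\delta^2(I-\gamma\Delta)^2$, a finite element discretization with stiffness matrix $\bs L$ gives $\bs R^\top\bs R=\bs M+2\gamma\bs L+\gamma^2\bs L\bs M^{-1}\bs L$; see \cite[Lemma~4.2]{RS}. These matrices increase with $\gamma\ge0$. This ordering alone removes the dependence on $N$.

\begin{theorem}\label{thm:chain}
There are absolute constants $c,C>0$ with the following property. Let Assumption~\ref{ass} hold, and suppose that the matrices $\bs R(\bs\theta)^\top\bs R(\bs\theta)$, $\bs\theta\in\Theta$, are totally ordered by $\preceq$. If $\Phi(r,1)\le c$, then with probability at least $0.9$,
\[
\sup_{\bs\theta\in\Theta}|\cL(\bs\theta)-\tilde\cL(\bs\theta)|\le C\,\Phi(r,1)=C\Big(\frac1r\sum_{i>r}\lambda_i^2\Big)^{1/2}\le C\,\frac{\beta_r}{r}.
\]
\end{theorem}

\begin{proof}
Condition on \eqref{eq:good} with $\kappa=1$. Put $v=101\Phi(r,1)$ and $f=\|\bs K_\perp\|_F\le v\sqrt\nu$, and choose $c$ so that $v\le1/600$. Every $\bs S(\bs\theta)$ has the form $s\bs S_\gamma$, where $s\in(0,1]$ and the matrices $\bs S_\gamma\preceq\bs I$ are totally ordered. Let $\bs T(s,\gamma)$ be the corresponding matrix \eqref{eq:T}, and let $\mathcal T$ be the set of these matrices over all $s\in(0,1]$ and all $\gamma$.

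We first cover $\mathcal T$ in the Frobenius norm. For $s'\le s$, \eqref{eq:T} and \eqref{eq:dom} give
\[
(s'/s)\,\bs T(s,\gamma)\preceq\bs T(s',\gamma)\preceq\bs T(s,\gamma)\preceq s\bs K_\perp .
\]
Hence $\|\bs T(s,\gamma)-\bs T(s',\gamma)\|_F\le(s-s')f$. For fixed $s$, the matrices $\bs T(s,\gamma)$ are totally ordered. Whenever $\bs 0\preceq\bs T\preceq\bs T'$, we have $\tr(\bs T(\bs T'-\bs T))\ge0$, and so
\[
\|\bs T'-\bs T\|_F^2\le\|\bs T'\|_F^2-\|\bs T\|_F^2 .
\]
Let $j\ge1$, and divide $[0,f^2]$ into $4^j$ equal intervals. For each $s\in\{2^{-j},2\cdot2^{-j},\dots,1\}$ and each interval, select one matrix $\bs T(s,\gamma)$ whose squared norm lies in that interval, if there is one. This gives a set $\mathcal T_j\subset\mathcal T$ of at most $8^j$ matrices such that every element of $\mathcal T$ is within $2^{1-j}f$ of $\mathcal T_j$. The same distance bound holds for $\mathcal T_0:=\{\bs 0\}$.

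Link each $\bs T\in\mathcal T_j$ to a nearest $\bs T^-\in\mathcal T_{j-1}$. The union of the sets $\mathcal T_j$, $j\ge1$, is dense in $\mathcal T$, the map $\bs T\mapsto X_{\bs T}$ is continuous, and $X_{\bs 0}=1$. Therefore Lemma~\ref{lem:incr} gives
\[
\Big\|\sup_{\bs T\in\mathcal T}|X_{\bs T}-1|\Big\|_{L^6}
\le\sum_{j\ge1}\Big\|\max_{\bs T\in\mathcal T_j}|X_{\bs T}-X_{\bs T^-}|\Big\|_{L^6}
\le\sum_{j\ge1}8^{j/6}\cdot15\cdot2^{2-j}v\le150v .
\]
Except with probability $1/64$, the supremum is at most $300v\le\frac12$. In that case $|\cL-\tilde\cL|=|\log X_{\bs T}|\le600v$ for all $\bs\theta$. The total failure probability is at most $0.05+1/64<0.1$.
\end{proof}

No smoothness in $\bs\theta$ and no upper limit on $\gamma$, $\delta$ or $\sigma$ is needed. Because the bound holds for all $\bs\theta$ at once, it also covers hyperparameters that an optimizer or a quadrature rule selects from earlier evaluations.

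\subsection{Comparison of computational complexity}\label{sec:cost}
Both WP and SWP use $O(r)$ PDE solves offline and none online to approximate $\cL$. For each $\bs\theta$, both need $O(r)$ prior solves and $O(nr^2+r^3)$ further operations. The factors $\hat{\bs R}$ cancel in $\bs H_{ab}$, and $\bs K$ involves only $(\hat{\bs R}{}^\top\hat{\bs R})^{-1}$, so no square root of a prior is needed.

The only new online step is the evaluation of $Z(\bs W)$. Let $w_1\ge\dots\ge w_\nu$ be the eigenvalues of $\bs W$, put $b_i=(w_1-w_i)/2$, and define $h_j$ by $\sum_jh_jz^j=\prod_i(1-b_iz)^{-1/2}$. Writing a Gaussian vector in polar coordinates shows that $\E_{\bs u}(\sum_ib_iu_i^2)^j/j!=h_j/(\nu/2)_j$, where $(\cdot)_j$ is the rising factorial. Hence
\[
Z(\bs W)=e^{-w_1/2}\sum_{j\ge0}\frac{h_j}{(\nu/2)_j},\qquad h_0=1,\qquad h_j=\frac1{2j}\sum_{l=1}^jh_{j-l}\sum_ib_i^l .
\]
All terms are nonnegative. The relative error from stopping at $j=J$ is at most the probability that a Poisson variable of mean $b_\nu$ exceeds $J$, which is at most $e^{2b_\nu-J}$. Moreover,
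\[
\E b_\nu^2\le\E\|\bs W-(\tr\bs T)\bs I\|_F^2=\nu(\nu+1)\|\bs T\|_F^2 .
\]
When $\|\bs T\|_F^2\le\nu$, as above, relative accuracy $\epsilon$ therefore costs $O(r^3+\log^2(1/\epsilon))$ operations on average.

The quadratic term in \eqref{eq:L} can be computed by conjugate gradients, as in \cite{RS}, at two PDE solves per iteration. With the preconditioner $\bs Q_{\bs U}:=\Qpr+\sigma^{-2}\bs A^\sharp\bs P^{1/2}\bs U\bs U^\top\bs P^{1/2}\bs A$, the spectrum lies in $[1,1+\|\bs K_\perp\|]$. By \eqref{eq:good}, the iteration remains fast at the smaller ranks that SWP permits.

If online PDE solves must be avoided entirely, the same sketch also corrects this term. Replacing $\Qpost$ by $\bs Q_{\bs U}$ causes the error
\[
e_2=\tfrac12\bs z^\top(\bs I+\bs T)^{-1}\bs z,\qquad\bs z=\sigma^{-1}(\bs I-\bs U\bs U^\top)\bs P^{1/2}\bs A\bs Q_{\bs U}^{-1}\bs g,
\]
by the Woodbury identity, and $\bs G^\top\bs z$ can be computed from $\bs Y_2$. Suppose $\log N\le r$, and apply (T2) with $\bs Y=\bs z\bs z^\top$ and $x=3\log N$. Except with probability $2N^{-2}$, at all $N$ hyperparameters,
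\[
\Big|e_2-\frac{\|\bs G^\top\bs z\|^2}{2\nu}\Big|\le\Big(\|\bs K_\perp\|+4(1+\|\bs K_\perp\|)\sqrt{\tfrac{\log N}{r}}\Big)e_2 .
\]

\section{Optimality among adaptive algorithms}
We now show that Theorem~\ref{thm:upper} cannot be improved beyond constants. Fix the reference prior, the noise model, and a nonincreasing sequence $\lambda_i\ge0$ that vanishes for $i>\min\{n,q\}$. Call $\bs A$ \emph{admissible} if, for every $i$, the $i$-th eigenvalue of $\bs K$ is at most $\lambda_i$. In this section, $\Phi$ is formed from the given sequence. Since $\Phi$ is monotone in the eigenvalues, Theorem~\ref{thm:upper} holds with this $\Phi$ for all admissible $\bs A$.

The proof hides small perturbations in the covariance of a random forward map. The perturbations are not multiples of the identity, so an adaptive algorithm could try to exploit correlations with its earlier observations. The next lemma shows that this gains at most a constant factor.

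\begin{lemma}\label{lem:KL}
Let $\bs f_1,\bs f_2,\dots$ be finitely many independent centered Gaussian vectors whose covariances satisfy $(1-\eta_j)\bs I\preceq\bs\Sigma_j\preceq\bs I$ with $0\le\eta_j\le\frac12$. A deterministic procedure observes $n_j\le\dim\bs f_j$ linear functionals of each $\bs f_j$. It visits the vectors in a fixed order, and each functional may depend on all earlier observations. Then the Kullback--Leibler divergence of the law of the observations from their law under identity covariances is at most $10\sum_jn_j\eta_j^2$.
\end{lemma}

\begin{proof}
Orthonormalize the functionals applied to each vector as they are chosen, and replace a linearly dependent functional by a new one. The original observations are a function of the new ones, so the divergence does not decrease. Under identity covariances, the new observations are independent standard normal variables.

Consider one vector and drop the index $j$. Let the orthonormal columns of $\bs V$ be its $n$ functionals, and let $\bs z=\bs V^\top\bs f$. Let $\bs V^\top\bs\Sigma\bs V=\bs C\bs C^\top$ be the Cholesky factorization, and put $\bs\xi=\bs C^{-1}\bs z$. Row $t$ of $\bs C$ and of $\bs C^{-1}$ depends only on the first $t$ functionals, so it is determined before $z_t$ is observed. By induction, given the past, the vectors $\bs f_j$ are independent Gaussians conditioned on the values observed so far. Thus $z_t$ is conditionally normal with mean $a_t=\sum_{s<t}C_{ts}\xi_s$ and standard deviation $c_t=C_{tt}\in[2^{-1/2},1]$. In particular, $\xi_t$ is standard normal and independent of the past.

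In the chain rule for the divergence, this observation contributes the expectation of
\[
\tfrac12a_t^2+\tfrac12(c_t-1)^2+(c_t-1-\log c_t)\le\tfrac54\big(a_t^2+(c_t-1)^2\big).
\]
Here we used $c-1-\log c\le(1-c)^2/(2c)$ for $0<c\le1$. The right-hand side has expectation $\frac54\E(z_t-\xi_t)^2$. It therefore suffices to prove $\E\|\bs z-\bs\xi\|^2\le8n\eta^2$. Write
\[
\bs z-\bs\xi=(\bs C-\bs C^{-\top})\bs\xi+(\bs C^{-1}-\bs I)^\top\bs\xi .
\]
We have $\|\bs C-\bs C^{-\top}\|=\|(\bs C\bs C^\top-\bs I)\bs C^{-\top}\|\le\sqrt2\,\eta$, so the first term has mean square at most $2n\eta^2$. The second term is the sum over $t$ of $\xi_t$ times row $t$ of $\bs C^{-1}-\bs I$. These are martingale differences, so its mean square is $\E\|\bs C^{-1}-\bs I\|_F^2$. The lower triangular matrix $\bs C^{-1}-\bs I$ agrees with $\bs C^{-1}-\bs C^\top$ below the diagonal, and $|c_t^{-1}-1|\le|c_t^{-1}-c_t|$. Hence $\|\bs C^{-1}-\bs I\|_F^2\le\|\bs C^{-1}-\bs C^\top\|_F^2\le2n\eta^2$. The triangle inequality in $L^2$ completes the proof.
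\end{proof}

\begin{theorem}\label{thm:lower}
There is an absolute constant $c>0$ with the following property. For every sequence $(\lambda_i)$ as above, every $r\ge1$ and every $N\ge16$, there is a family of at most $N$ priors satisfying Assumption~\ref{ass} for which the following holds. Let a randomized adaptive algorithm know this family, use at most $cr$ PDE solves in total, and return estimates $\hat\cL(\bs\theta_j)$. Then, for some admissible $\bs A$, with probability at least $1/5$,
\[
\max_j|\cL(\bs\theta_j)-\hat\cL(\bs\theta_j)|\ge c\min\{1,\Phi(r,\log N)\}.
\]
\end{theorem}

\begin{proof}
We use the normal form \eqref{eq:normal}. Put $\kappa=\log N$ and $\Phi=\Phi(r,\kappa)$, and assume $\Phi>0$. Define $\alpha$ by $c_0/(27\sqrt{40\alpha})=96$, with $c_0$ from (T7), so that $\alpha<10^{-8}$. We prove the theorem with $c=\alpha$.

If $\alpha r<1$, no solve is allowed. Take $\bs S=\bs I$. The values of $\cL$ for $\bs F=\bs 0$ and for an $\bs F$ with eigenvalues $\lambda_i$ differ by at least $\frac12\log(1+\Phi)\ge\frac13\min\{1,\Phi\}$. For one of the two maps, the error is at least half of this with probability at least $\frac12$. From now on, assume $\alpha r\ge1$.

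\emph{Step 1: construction.} Let $j_0=\lfloor\log_2r\rfloor$. For $j\ge j_0$, block $j$ consists of the coordinates in $(2^{j-1},2^j]$. It has even size $k_j=2^{j-1}>r/4$ and level $x_j=\min\{1,\lambda_{2^j}\}$. Blocks of level zero are ignored. Suppose we are given disjoint nonempty groups $g$ of blocks and integers $N_g\ge16$ such that
\begin{equation}\label{eq:groups}
\kappa_g:=\log N_g\le u_j:=10\alpha rk_j\qquad\text{for all }j\in g .
\end{equation}
We choose them in Step 5. For $j\in g$, define
\[
s_g:=\Big(\sum_{i\in g}k_ix_i^2\Big)^{1/2},\qquad\eta_j:=\frac{x_j}{s_g}\sqrt{\frac{\kappa_g}{40\alpha r}},\qquad w_g:=s_g\sqrt{\frac{\kappa_g}r},\qquad w:=\sum_gw_g .
\]
Condition \eqref{eq:groups} implies $\eta_j\le\frac12$ and $\kappa_g\le k_j^2$. For each $j\in g$, we can therefore take distinct projectors $\bs\Pi_{j,1},\dots,\bs\Pi_{j,N_g}$ on $\R^{k_j}$ from (T7).

A \emph{label} is a vector $a=(a_g)$ with $a_g\in\{1,\dots,N_g\}$. For each label $b$, let $\bs S_b$ be block diagonal with blocks $\bs\Pi_{j,b_g}$, and put $\cL(b)=\frac12\log\det(\bs I+\bs F\bs S_b\bs F^\top)$. These singular priors are made definite in Step 5. Draw a uniform label $a$ and independent Gaussian matrices $\bs\Gamma_j\in\R^{k_j\times k_j}$. Let $\bs F$ be block diagonal with blocks
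\[
\bs F_j=\sqrt{\zeta_j}\;\bs\Gamma_j(\bs I-\eta_j\bs\Pi_{j,a_g})^{1/2},\qquad\zeta_j:=\frac{x_j}{9k_j}.
\]
Both $\bs S_b$ and $\bs F$ vanish outside the blocks of the groups. By (T6), except with probability $\sum_je^{-k_j/2}\le1/30$, we have $\|\bs F_j\|^2\le x_j$ for all $j$. In that case $\bs F$ is admissible, because $x_j\le\lambda_i$ for every coordinate $i$ of block $j$.

\emph{Step 2: different labels give separated means.} Let $\bar\cL_a(b)=\E[\cL(b)\,|\,a]$. Consider one block and drop the indices $j$ and $g$. The function $\psi(\bs Y)=\frac12\E\log\det(\bs I+\zeta\bs\Gamma\bs Y\bs\Gamma^\top)$ depends only on the spectrum of $\bs Y$. Hence the block contributes $\psi(\bs\Pi_b(\bs I-\eta\bs\Pi_a)\bs\Pi_b)$ to $\bar\cL_a(b)$. For $\bs 0\preceq\bs Y\preceq\bs I$ we have $(\bs I+\zeta\bs\Gamma\bs Y\bs\Gamma^\top)^{-1}\succeq\bs I-\zeta\bs\Gamma\bs\Gamma^\top$, and therefore
\[
\nabla\psi(\bs Y)\succeq\tfrac12\E\big[\zeta\bs\Gamma^\top\bs\Gamma-\zeta^2(\bs\Gamma^\top\bs\Gamma)^2\big]=\tfrac12\big(\zeta k-\zeta^2k(2k+1)\big)\bs I\succeq\frac x{27}\bs I .
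\]
Take $b=a$, and change the label of $\bs F$ from $a$ to $a'\ne a$. The argument of $\psi$ increases by the positive semidefinite matrix $\eta\bs\Pi_a(\bs I-\bs\Pi_{a'})\bs\Pi_a$, whose trace is $\frac\eta2\|\bs\Pi_a-\bs\Pi_{a'}\|_F^2\ge c_0\eta k$. By the choice of $\alpha$, $\frac{c_0}{27}\sum_{j\in g}k_jx_j\eta_j=96w_g$. Summing over blocks gives, for any two labels,
\begin{equation}\label{eq:gap}
\bar\cL_{a'}(a)-\bar\cL_a(a)\ge96\sum_{g:\,a_g'\ne a_g}w_g .
\end{equation}

\emph{Step 3: fluctuations are small.} Fix $a$, a group $g$ and a value $b_g$, and let $f$ be the contribution of the group to $\cL(b)$. As a function of the $\bs\Gamma_j$, it satisfies $\|\nabla f\|^2\le\sum_{j\in g}\zeta_j^2\|\bs\Gamma_j\|_F^2$. Put $V=\sum_{j\in g}x_j^2\le4s_g^2/r$ and $t=4\sqrt{\kappa_g/V}$. Then $t\zeta_j\le4/9$, so $\pi^2t^2\zeta_j^2/4\le\frac12$, and (T5) yields
\[
\E e^{\pm t(f-\E f)}\le\prod_{j\in g}\big(1-\pi^2t^2\zeta_j^2/4\big)^{-k_j^2/2}\le e^{t^2V/32}.
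\]
It follows that
\[
\E\max_{b_g}|f-\E f|\le\frac{\log(2N_g)}t+\frac{tV}{32}\le\frac12\sqrt{\kappa_gV}\le w_g .
\]
Summing over groups, $Y:=\max_b|\cL(b)-\bar\cL_a(b)|$ has mean at most $w$. Hence $Y\le10w$ with probability at least $0.9$.

\emph{Step 4: the label cannot be recovered.} Given the output $\hat\cL$, let $\hat a$ minimize $\max_b|\hat\cL(b)-\bar\cL_{a'}(b)|$ over labels $a'$. Write $\mathrm{err}=\max_b|\hat\cL(b)-\cL(b)|$ and $H=\sum_gw_g1_{\{\hat a_g\ne a_g\}}$. By \eqref{eq:gap} and the triangle inequality,
\begin{equation}\label{eq:decode}
96H\le2(\mathrm{err}+Y).
\end{equation}
Fix $g$. Condition on the algorithm's random choices and on the labels and blocks of the other groups. A PDE solve observes $k_j$ linear functionals of each $\bs F_j$, so at most $\alpha rk_j\le k_j^2$ are observed in total. The entries of $\bs F_j/\sqrt{\zeta_j}$ have a covariance matrix between $(1-\eta_j)\bs I$ and $\bs I$. By Lemma~\ref{lem:KL}, for each value of $a_g$, the observations have divergence at most $10\alpha r\sum_{j\in g}k_j\eta_j^2=\kappa_g/4$ from one fixed law. Since $\kappa_g\ge4\log2$, (T8) gives $\mathbb P(\hat a_g\ne a_g)\ge\frac12$.

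Thus $\E H\ge w/2$. As $H\le w$, we have $H\ge w/4$ with probability at least $\frac13$. Combine this with Steps 1 and 3 and with \eqref{eq:decode}. With probability at least $\frac13-\frac1{10}-\frac1{30}=\frac15$, the map $\bs F$ is admissible and $\mathrm{err}\ge2w$. Consequently, there is a fixed admissible $\bs F$ for which $\mathrm{err}\ge2w$ with probability at least $\frac15$.

\emph{Step 5: choice of the priors and groups.} Replace each $\bs S_b$ by $(1-t_0)\bs S_b+t_0\bs I$. For admissible $\bs F$, this changes $\cL(b)$ by at most $\frac{t_0}2\sum_i\lambda_i$, which is at most $w$ for small $t_0>0$. We obtain $\prod_gN_g$ priors that satisfy Assumption~\ref{ass} and force an error of at least $w$.

Let $j_1$ be the smallest $j\ge j_0$ with $u_j\ge\kappa$, and put
\[
\Phi_1:=\sum_{j_0\le j<j_1}k_jx_j,\qquad\Phi_2:=\sqrt{\kappa/r}\,\Big(\sum_{j\ge j_1}k_jx_j^2\Big)^{1/2}.
\]
There are two ways to choose the groups. The single group $\{j\ge j_1\}$ with $N_g=N$ satisfies \eqref{eq:groups} and gives $w=\Phi_2$. Alternatively, let each block $j_0\le j<j_1$ form its own group, with $N_g=\lfloor e^{u_j/2}\rfloor$. Since $u_j\ge10k_j$, we have $N_g\ge16$ and $u_j/4\le\kappa_g\le u_j/2$. Since the $u_j$ double with $j$, we have $\sum_g\kappa_g\le u_{j_1-1}<\kappa$, so there are at most $N$ priors. This choice gives $w\ge\sqrt\alpha\,\Phi_1$.

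It remains to compare with $\Phi$. If $x_{j_0}<1$, then $\lambda_i\le x_j$ for $2^j<i\le2^{j+1}$ and all $j\ge j_0$. Taking $\ell=\max\{r,2^{j_1}\}$ in \eqref{eq:Phi} then gives $\Phi\le2\Phi_1+\sqrt2\,\Phi_2$. If $x_{j_0}=1$, then $\Phi_1\ge1$ or $\Phi_2\ge\frac12$. In both cases $\Phi_1+\Phi_2\ge\frac12\min\{1,\Phi\}$. The better of the two choices therefore has
\[
w\ge\tfrac14\sqrt\alpha\,\min\{1,\Phi\}\ge\alpha\min\{1,\Phi\}.\qedhere
\]
\end{proof}

If $\log N\ge rq$, the Cauchy--Schwarz inequality gives $\Phi(r,\log N)=\sum_{i>r}\lambda_i$. Theorem~\ref{thm:lower} and \eqref{eq:WP} therefore also identify the sense in which WP is optimal. Up to constants, it is the best method when a small error is required simultaneously for \emph{every} prior dominated by the reference prior.

\section{Example: algebraically decaying spectra}
Suppose that $\lambda_i\asymp\Lambda i^{-s}$ for $i\le\min\{n,q\}$, where $s>1$ and $\Lambda=(\sigma_{\min}\delta_{\min})^{-2}$. Consider ranks with $2r<\min\{n,q\}$ and $\lambda_{r+1}\le1$. Then $\beta_r$ and the exact worst-case error \eqref{eq:WP} of WP are both of order $\Lambda r^{1-s}$. On the other hand, \eqref{eq:compare} and the bound $\lambda_{2r+1}\le\omega$ of Lemma~\ref{lem:range} give
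\[
\Phi(r,\log N)\asymp\Lambda r^{-s}\min\{r,\sqrt{\log N}\}.
\]
Thus WP is of optimal order only when $\log N$ is at least of order $r^2$.

Table~\ref{tab} lists the resulting numbers of PDE solves. The eigenvalues of the covariance $(I-\gamma\Delta)^{-2}$ in dimension $d$ decay with $s=4/d$. This is the relevant rate when the forward map adds no smoothing, and it gives the last two columns.

\begin{table}[ht]
\caption{Order of the number of PDE solves needed for a small error $\epsilon$ in $\cL$, with $X=\Lambda/\epsilon$. The entries apply as long as they are small compared with $\min\{n,q\}$. By Theorem~\ref{thm:lower}, the last row is optimal.}\label{tab}
\centering
\medskip
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{l|c|c|c}
 & general $s$ & $d=2$ & $d=3$\\\hline
WP \cite{RS} & $X^{1/(s-1)}$ & $X$ & $X^3$\\\hline
SWP, all Mat\'ern hyperparameters & $X^{1/s}$ & $X^{1/2}$ & $X^{3/4}$\\\hline
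SWP, any $N$ priors & \multicolumn{3}{c}{$\min\{X^{1/(s-1)},\ (X\sqrt{\log N})^{1/s}\}$}\\\hline
\end{tabular}
\end{table}

\section{Conclusions and discussion}
Under the weakest prior hypothesis, the best accuracy for $N$ log-determinant ratios from $O(r)$ PDE solves is $\Phi(r,\log N)$, whenever this quantity is small and up to absolute constants in the error and in the number of solves. It is attained by a method that performs all its PDE solves before seeing the priors. In the worst case over families of priors, choosing the solves adaptively for the priors at hand therefore gains only a constant factor. For Mat\'ern priors, the uniform error bound of \cite{RS} improves by a factor of order $r$ at the same order of cost.

Two questions remain open. The first is the optimal cost of the quadratic term in \eqref{eq:L} when no online solves are allowed, for which Section~\ref{sec:cost} gives only an upper bound. The second is practical: numerical experiments are needed to find the best division of a fixed budget between the rank and the number of probes.

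\begin{thebibliography}{99}\small
\bibitem{Bingham} C.~Bingham, \emph{An antipodally symmetric distribution on the sphere}, Ann. Statist., 2 (1974).
\bibitem{BGMS} T.~Bui-Thanh, O.~Ghattas, J.~Martin, and G.~Stadler, \emph{A computational framework for infinite-dimensional Bayesian inverse problems, Part I}, SIAM J. Sci. Comput., 35 (2013).
\bibitem{Buser} E.~Buser, J.~Chung, H.~D\'iaz, and A.~K. Saibaba, \emph{A majorization-minimization with Monte Carlo approach for hyperparameter estimation}, arXiv:2605.13620, 2026.
\bibitem{CT} A.~Cortinovis and D.~Toni, \emph{Detecting when one probe vector is enough for preconditioned log-determinant approximation}, arXiv:2601.05778, 2026.
\bibitem{DS} K.~R. Davidson and S.~J. Szarek, \emph{Local operator theory, random matrices and Banach spaces}, in Handbook of the Geometry of Banach Spaces, Vol.~I, North-Holland, 2001.
\bibitem{GM} A.~Guionnet and M.~Ma\"ida, \emph{A Fourier view on the $R$-transform and related asymptotics of spherical integrals}, J. Funct. Anal., 222 (2005).
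\bibitem{HMT} N.~Halko, P.-G. Martinsson, and J.~A. Tropp, \emph{Finding structure with randomness}, SIAM Rev., 53 (2011).
\bibitem{Holmstedt} T.~Holmstedt, \emph{Interpolation of quasi-normed spaces}, Math. Scand., 26 (1970).
\bibitem{KV} W.~Kong and G.~Valiant, \emph{Spectrum estimation from samples}, Ann. Statist., 45 (2017).
\bibitem{LM} B.~Laurent and P.~Massart, \emph{Adaptive estimation of a quadratic functional by model selection}, Ann. Statist., 28 (2000).
\bibitem{Ledoux} M.~Ledoux, \emph{The Concentration of Measure Phenomenon}, AMS, 2001.
\bibitem{Flex} M.~Madhavan, A.~Alexanderian, and A.~K. Saibaba, \emph{FlexTrace: Exchangeable randomized trace estimation for matrix functions}, arXiv:2603.05721, 2026.
\bibitem{Matti} F.~Matti, H.~He, D.~Kressner, and H.~Y. Lam, \emph{Stochastic trace estimation for parameter-dependent matrices applied to spectral density approximation}, arXiv:2502.18626, 2025.
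\bibitem{MTK} V.~R. Mbingui, A.~Tambue, and I.~Karambal, \emph{A range-deflated stochastic Lanczos quadrature method for large-scale log-determinant estimation}, arXiv:2606.07004, 2026.
\bibitem{Hutch} R.~A. Meyer, C.~Musco, C.~Musco, and D.~P. Woodruff, \emph{Hutch++: Optimal stochastic trace estimation}, in Symposium on Simplicity in Algorithms, SIAM, 2021.
\bibitem{Muirhead} R.~J. Muirhead, \emph{Aspects of Multivariate Statistical Theory}, Wiley, 1982.
\bibitem{Nelson} E.~Nelson, \emph{The free Markoff field}, J. Funct. Anal., 12 (1973).
\bibitem{Pajor} A.~Pajor, \emph{Metric entropy of the Grassmann manifold}, in Convex Geometric Analysis, MSRI Publ. 34, Cambridge University Press, 1999.
\bibitem{PK} D.~Persson and D.~Kressner, \emph{Randomized low-rank approximation of monotone matrix functions}, SIAM J. Matrix Anal. Appl., 44 (2023).
\bibitem{Pisier} G.~Pisier, \emph{Probabilistic methods in the geometry of Banach spaces}, in Probability and Analysis, Lecture Notes in Math. 1206, Springer, 1986.
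\bibitem{RS} S.~Reilly and G.~Stadler, \emph{Amortized low-rank approximation for hyperparameter marginalization in PDE-governed Bayesian inverse problems}, arXiv:2607.03355, 2026. Statements and numbering refer to the July 2026 version.
\bibitem{SAI} A.~K. Saibaba, A.~Alexanderian, and I.~C.~F. Ipsen, \emph{Randomized matrix-free trace and log-determinant estimators}, Numer. Math., 137 (2017).
\bibitem{Spantini} A.~Spantini, A.~Solonen, T.~Cui, J.~Martin, L.~Tenorio, and Y.~Marzouk, \emph{Optimal low-rank approximations of Bayesian linear inverse problems}, SIAM J. Sci. Comput., 37 (2015).
\bibitem{Talagrand} M.~Talagrand, \emph{Spin Glasses: A Challenge for Mathematicians}, Springer, 2003.
\bibitem{WZZ} D.~P. Woodruff, F.~Zhang, and Q.~Zhang, \emph{Optimal query complexities for dynamic trace estimation}, arXiv:2209.15219, 2022.
\bibitem{Yu} B.~Yu, \emph{Assouad, Fano, and Le Cam}, in Festschrift for Lucien Le Cam, Springer, 1997.
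\end{thebibliography}

\end{document}
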